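# On the Maximal Order of Iterative Methods with Function and Jacobian Evaluations for Large Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the highest local order that a deterministic method without memory can reach on systems of $m$ equations with $a$ evaluations of the function and $b$ evaluations of the Jacobian, provided that $m\ge a+b$. The evaluation points and the processing of the data are arbitrary. The answer is a maximum over products of explicit $2\times2$ integer matrices, and it is attained by composing four kinds of steps. With $N=2,3,\dots$ evaluations in all and $m\ge N$, the maximal orders are $2,4,6,10,16,24,40,\dots$. They never exceed $4^{N/3}$, whereas the maximal order for one equation is $2^{N-1}$.

**Keywords** Nonlinear systems · Multipoint method · Maximal order · Kung–Traub bound · Efficiency index

## 1 Introduction

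Many high-order methods for a system $F(x)=0$ are obtained by appending a step to a method of order $\rho$. Traub [2] reaches order $\rho+1$ with one more value of $F$. Ezquerro et al. [1] reach $2\rho+1$ with one more value of $F$, one more Jacobian and a stored second derivative, and they compare such rules by charging each kind of evaluation separately. This raises the question of finding a complete list of rules, that is, one from which a best method can be assembled for every budget of evaluations.

For one equation and $N$ evaluations, the maximal order is $2^{N-1}$. This was conjectured by Kung and Traub [3] and proved by Colbrook [4]. For systems with $a$ values of $F$ and $b$ Jacobians, the bound $2^{a+b-1}$ was proposed in [5]. Castro Marín [6] has proved that conjecture by transferring the scalar bound, and has refined it for paired evaluations. To our knowledge, the exact maximal order for general $a$ and $b$ has not been known.

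This paper has two aims. The first is to give a complete list of rules for values of $F$ and $F'$, and with it the exact maximal order for all $a$ and $b$ in every dimension $m\ge a+b$. The second is to draw the consequences for the efficiency index. The individual rules are classical or close to classical ones. The main work is to prove that no other use of the same evaluations does better. Higher derivatives and the cost of arithmetic are not covered.

## 2 Preliminary Analysis

Let $F:\Omega\subseteq\mathbb R^m\to\mathbb R^m$ be of class $C^\infty$, and let $\alpha$ be a simple root, so that $F'(\alpha)$ is invertible. A *method of type $(a,b)$* receives a point $x_0$, evaluates $F$ at most $a$ times and $F'$ at most $b$ times, and returns a point $\Phi(x_0)$. The evaluation points are called *nodes*. Each node, the kind of evaluation made there, the decision to stop and the output may be arbitrary functions of $x_0$ and of the previous answers.

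The method has *order* $\rho$ if, for every such $F$ and $\alpha$,

$$\|\Phi(x_0)-\alpha\|=O(\|x_0-\alpha\|^\rho)\quad\text{for } x_0 \text{ near }\alpha .$$

The constant may depend on $F$. Counting scalar evaluations as in [1], Ostrowski's efficiency index [7] is

$$EI=\rho^{1/(am+bm^2)}. \tag{1}$$

The gain from an additional step depends on two accuracies, that of the iterate and that of the available Jacobian. Put $\varepsilon=\|x_0-\alpha\|$. A point $x$ and a matrix $\Gamma$ have *accuracy* $(L,J)$, where $L\ge1$ and $0\le J\le L$, if

$$x-\alpha=O(\varepsilon^L),\qquad \Gamma-F'(\alpha)^{-1}=O(\varepsilon^J).$$

Thus $(x_0,0)$ has accuracy $(1,0)$. Consider the linear maps

$$\begin{aligned}A(L,J)&=(L+J,\,J), & B(L,J)&=(2L+J,\,L),\\ C(L,J)&=(2L,\,L+J), & D_n(L,J)&=(2nL,\,nL),\quad n\ge2 .\end{aligned}\tag{2}$$

**Lemma 2.1** *The changes of accuracy $A,B,C,D_n$ can each be achieved with one value of $F$ and, respectively, $0,1,1,n$ Jacobians.*

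*Proof* Let $\delta=\varepsilon^L$ and $y=x-\Gamma F(x)$, so that $y-\alpha=O(\varepsilon^{L+J})$. For the first three rules take $x^+=x-\Gamma^+F(x)$, with

$$\Gamma^+=\Gamma\quad(A),\qquad \Gamma^+=F'\Big(\frac{x+y}2\Big)^{-1}\quad(B),\qquad \Gamma^+=F'(y)^{-1}\quad(C).$$

The stated accuracies follow from $F(x)=F'\big(\frac{x+\alpha}2\big)(x-\alpha)+O(\delta^3)$.

For $D_n$, let $0=\tau_1<\dots<\tau_n<1$ be the nodes of the Radau rule on $[0,1]$, which is exact in degree $2n-2$. Let $\ell_{1j},\dots,\ell_{jj}$ be the Lagrange basis for $\tau_1,\dots,\tau_j$, and put $w_{ij}=\int_0^1\ell_{ij}$. Starting from $\gamma_0(t)\equiv x$, define for $j=1,\dots,n$

$$\begin{aligned}y_j&=\gamma_{j-1}(\tau_j),\qquad T_j=\sum_{i\le j}\ell_{ij}(1)F'(y_i),\\ R_j&=F(x)+\sum_{i\le j}w_{ij}F'(y_i)\gamma_{j-1}'(\tau_i),\\ \gamma_j(t)&=\gamma_{j-1}(t)-\prod_{i\le j}\frac{t-\tau_i}{1-\tau_i}\;T_j^{-1}R_j .\end{aligned}$$

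Write $\gamma=\gamma_{j-1}$, and note that $\gamma(\tau_i)=y_i$ for $i\le j$. Assume inductively that $\gamma(1)-\alpha=O(\delta^j)$ and that the coefficient of $t^i$ in $\gamma$ is $O(\delta^i)$ for $i\ge1$. The $i$th derivatives of $F\circ\gamma$ and $F'\circ\gamma$ are then $O(\delta^i)$. The interpolation and quadrature remainders give

$$T_j=F'(\alpha)+O(\delta^j),\qquad R_j=F(\gamma(1))+O(\delta^{j+1}),$$

and the last remainder is $O(\delta^{2n})$ when $j=n$.

Hence $\gamma_j-\gamma$ has degree at most $j$ and coefficients $O(\delta^j)$, and $\gamma_j(1)-\alpha=O(\delta^{j+1})$. This closes the induction. At the last step $\gamma_n(1)-\alpha=O(\delta^{2n})$, so we take $x^+=\gamma_n(1)$ and $\Gamma^+=T_n^{-1}$. □

Step $A$ is the frozen step of Traub [2] and Shamanskii [8]. Step $B$ is due to King [9] and Werner [10], and $C$ is its variant with the node at the predicted root. Step $D_2$ is Jarratt's method [11]. The steps $D_n$ adapt to systems the scalar methods of order $2n$ of Brent [12].

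## 3 Main Result

### 3.1 Theoretical Results

Let $M(a,b)$ be the largest first coordinate obtainable from $(1,0)$ by a sequence of the maps (2) that uses at most $a$ values of $F$ and $b$ Jacobians. Table 1 is obtained by applying these maps and discarding dominated pairs.

**Table 1** Values of $M(a,b)$

| $a\backslash b$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 1 | 2 | 4 | 6 | 8 | 10 | 12 |
| 2 | 3 | 6 | 10 | 16 | 24 | 36 |
| 3 | 4 | 8 | 14 | 24 | 40 | 64 |
| 4 | 5 | 10 | 20 | 36 | 60 | 100 |
| 5 | 6 | 14 | 28 | 48 | 84 | 144 |
| 6 | 7 | 18 | 36 | 68 | 120 | 216 |

**Theorem 3.1** *In every dimension there is a method of type $(a,b)$ and order $M(a,b)$. If $m\ge a+b$, no method of type $(a,b)$ has higher order. More precisely, for each such method there are a real entire map $F$, a simple root $\alpha$ and starting points $x^{(k)}\to\alpha$ such that*

$$\|\Phi(x^{(k)})-\alpha\|>\|x^{(k)}-\alpha\|^{M(a,b)+1/k},\qquad k\ge1. \tag{3}$$

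The first assertion follows from Lemma 2.1. The upper bound is proved in Sects. 3.2 and 3.3. We first deduce the counterpart of the Kung–Traub bound.

**Corollary 3.1** *Let $m\ge N$, and let $\mu_N$ be the maximal order of methods of type $(a,b)$ with $a+b=N$. Then $\mu_2=2$, $\mu_4=6$, $\mu_7=24$, and for every other $N\ge2$,*

$$\mu_N=4^i\,10^j,\qquad\text{where } N=3i+5j,\quad i\ge0,\quad j\in\{0,1,2\}.$$

*In particular, $\mu_N\le4^{N/3}$.*

*Proof* The three exceptional values are read from Table 1. The others are attained, since $D_2$ multiplies the order by $4$ with three evaluations, and $D_2$ followed by $B$ multiplies it by $10$ with five.

Initial steps $A$ have no effect on $(1,0)$, and $B$ and $C$ act on it as $D_1(L,J)=(2L,L)$. Thus every order is at most a product of factors of two kinds. A factor $2n$, with $n\ge1$, costs $n+1$ evaluations. A factor $\varphi_c$ costs $c$ evaluations, where $2\varphi_c$ is the largest first coordinate reached from $(2,1)$ by $A,B,C$ at that cost. The undominated pairs reached from $(2,1)$ are the following.

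| $c=1$ | $c=2$ | $c=3$ | $c=4$ | $c=5$ |
|---|---|---|---|---|
| $(3,1)$ | $(5,2),(4,3)$ | $(7,3),(6,4)$ | $(12,5),(10,7)$ | $(17,7),(14,10)$ |

For $c=2,3$, each pair of cost $c+2$ is at most $5/2$ times a pair of cost $c$. By induction on the last step, this holds for all $c\ge2$.

Divide each factor by $4^{1/3}$ raised to its cost. The factors $4$ and $\varphi_0$ become $1$, and $\varphi_2$ becomes $q=\frac52\,4^{-2/3}\in(0.99,1)$. Every other factor, including an idle evaluation, becomes less than $0.95<q^2$. The normalized product is therefore at most $1$, $q$ or $q^2$ when $N\equiv0$, $2$ or $1\pmod 3$, respectively. These are the stated values. □

### 3.2 A Problem on Weighted Polynomials

As in Woźniakowski's theory of the order of information [13] and in [4], we look for perturbations that move the root without changing the answers already given.

To compare orders of magnitude, we work in the ordered field $\mathbb K$ of real sequences modulo a free ultrafilter. An element is *bounded* if its modulus is less than some real number. We write $s\approx t$ if $|s-t|$ is less than every positive real number. Each bounded element is $\approx$ a unique real number, its *standard part*. All polynomials have ordinary finite degree.

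A *configuration* consists of nodes $y_0,\dots,y_N$ in the space $\mathbb K^{N+1}$ with coordinates $z_0,\dots,z_N$, such that

$$z_i(y_s)=0\quad\text{for } i\ge s. \tag{4}$$

Each node is either a value node or a Jacobian node, and $y_0=0$ is a value node. The point $\mathbf 1=(1,\dots,1)$ will represent the root.

A *gauge* at time $s$ is a polynomial in $z_0,\dots,z_s$ with bounded coefficients and value $1$ at $\mathbf 1$. It is *invisible* if, among $y_0,\dots,y_s$, it vanishes at the value nodes and its gradient vanishes at the Jacobian nodes. For example, $z_s^2$ is invisible.

We assign a weight $W_i$ to $z_i$, and the *weight* of a polynomial is its weighted degree. Put $W_0=0$ and

$$W_{s+1}=\max\{1,\ \text{least weight of an invisible gauge at time } s\}. \tag{5}$$

This sequence is nondecreasing. Indeed, an invisible gauge of weight less than $W_s$ does not contain $z_s$. It is then invisible at time $s-1$, which forces $W_s=1$.

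**Proposition 3.1** *If $y_1,\dots,y_N$ include at most $a$ value nodes and $b$ Jacobian nodes, then $W_{N+1}\le M(a,b)$.*

The proof uses three ways of building gauges. All weights quoted below are upper bounds.

*Brackets.* For gauges $f,g$, write $f\sim g$ at a point $p$ if $g(p)\ne0$ and $f(p)/g(p)\approx1$. If this fails, there is a gauge

$$[f,g]_p=cf+(1-c)g$$

that vanishes at $p$. Take $c=0$ if $g(p)=0$, and the bounded number $c=(1-f(p)/g(p))^{-1}$ otherwise.

*Pairs.* A *pair* $(f,h)$ for a set of nodes consists of a gauge $f$ vanishing at all of them and a gauge $h$ vanishing at the Jacobian nodes. Every multiple of $fh$ satisfies the invisibility conditions at these nodes.

*Flattening.* Jacobian nodes close to the root are handled by the next lemma. Its proof uses the reduction to functions of one linear form that is familiar from Kergin interpolation [14].

**Lemma 3.1** *Let $t=(t_1,\dots,t_d)$ be gauges and $p_1,\dots,p_r$ points with $t_i(p_j)\approx1$ for all $i,j$. Consider a finite family of polynomials in $d$ variables with bounded coefficients, whose standard parts span all Taylor expansions of order $r$ at $(1,\dots,1)$. Then some linear combination $P$ of them, with bounded coefficients, gives a gauge $P(t)$ whose gradient vanishes at every $p_j$.*

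*Proof* Translate $(1,\dots,1)$ to the origin, and let $v_j\approx0$ be the translate of $t(p_j)$. The polynomials up to any given degree have a basis of powers $\ell^i$ of real linear forms.

Define a linear map $\Pi$ on this basis. For $i\le r$, put $\Pi\ell^i=\ell^i$. For $i>r$, put $\Pi\ell^i=Q(\ell)$, where $Q(0)=0$ and $Q'(\tau)$ is the remainder of $i\tau^{i-1}$ modulo $\prod_j(\tau-\ell(v_j))$.

The map $\Pi$ takes values in the polynomials of degree at most $r$. It preserves the value at $0$ and the gradients at the $v_j$, and its standard part is Taylor truncation. By the spanning hypothesis, the system $\Pi P=1$ has a maximal minor with nonzero standard part. It therefore has a bounded solution. □

The spanning hypothesis is preserved when the whole family is multiplied by a polynomial with bounded coefficients and value $1$ at $(1,\dots,1)$.

We describe the configuration at time $s$ by a *state* $(L,J)$ with $L\ge1$. In a state there is an invisible gauge of weight $L$, and one of the following holds.

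- **Regular state.** We have $2J\le L$, and a gauge $u$ of weight $J$ vanishes at all Jacobian nodes.
- **Deficient state.** We have $J\le L\le2J$, and $u=z_s$ has weight $J$. Moreover,

  $(*)$ for every point $X$ with $u(X)$ unbounded, some invisible gauge of weight $2J$ vanishes at $X$.

A state remains valid if $L$ and $J$ are increased subject to the corresponding inequalities.

We shall verify $(*)$ through the following observation.

$(\dagger)$ *Let $J'\le L'\le 2J'$, and suppose that the last variable $u'$ has weight $J'$. Suppose that an invisible gauge $w$ of weight $L'$ is obtained by flattening a family whose multiples satisfy the conditions at all the other nodes. If each $t_i$ has weight $2J'-L'$, then the deficient state $(L',J')$ holds.*

To see this, let $u'(X)$ be unbounded. If all the $t_i(X)$ are bounded, so is $w(X)$, and $[w,u'^2]_X$ has the required properties. If some $t_i(X)$ is unbounded, multiply the family by $[t_i,1]_X$ before flattening.

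Suppose now that a state $(L,J)$ holds at time $s$. Let it be followed by a *block*, consisting of a value node $x$ and then $n\ge0$ Jacobian nodes $p_1,\dots,p_n$.

The variable $\xi=z_{s+1}$ has weight $L$ and vanishes at all nodes up to $x$. The pair $(\xi,u)$ shows that the regular state $A(L,J)$ holds after $x$. This settles the case $n=0$. For $n\ge1$, it shows that $\eta=z_{s+2}$ has weight $L+J$. By (4), $\eta$ vanishes at all nodes up to $p_1$.

Call $p_j$ *near* if $\xi(p_j)\approx u(p_j)\approx1$, and *remote* otherwise. For a remote node put

$$\lambda_j=\begin{cases}[u,1]_{p_j}&\text{if }u(p_j)\not\approx1,\\ [\xi,1]_{p_j}&\text{otherwise,}\end{cases}\qquad h_j=\begin{cases}[\xi,u]_{p_j}&\text{if }\xi\not\sim u\text{ at }p_j,\\ u\lambda_j&\text{otherwise.}\end{cases}$$

The two versions of $\lambda_j$ have weights $J$ and $L$. The two versions of $h_j$ have weights $L$ and $2J$, because $\xi\sim u$ at a remote node implies $u(p_j)\not\approx1$. The gauge $h_j$ vanishes at $p_j$ and at all Jacobian nodes before the block.

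Let $\Lambda$ be the product of all the $\lambda_j$. A subscript on $\Lambda$ indicates the factors to be omitted, if they are present.

Let $r$ be the number of near nodes. If $r\ge1$, we flatten the family

$$\xi\Lambda^2\,\{\xi,u,u^2\}\cdot\{\text{monomials in }\xi,u\text{ of degree}\le r-1\}. \tag{6}$$

The polynomials $\xi,u,u^2$ span the expansions of order one at $(1,1)$, so (6) spans those of order $r$. We obtain an invisible gauge of weight

$$(2n-r)L+\max\{L,2J\}. \tag{7}$$

Finally, define

$$E_1=C,\qquad E_2(L,J)=(3L,2L+J),\qquad E_n(L,J)=((2n-1)L,(2n-2)L)\quad(n\ge3).$$

**Lemma 3.2** *A block with $n\ge1$ takes a regular state $(L,J)$ either to the deficient state $E_n(L,J)$, or to a regular state, which is $B(L,J)$ for $n=1$ and $D_n(L,J)$ for $n\ge2$.*

*Proof* We use induction on $n$. By the case $n-1$ and (5), the weight of the last variable is at most the second coordinate of $E_n(L,J)$. Every $h_j$ has weight $L$, and (7) equals $(2n+1-r)L$.

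*Case $n=1$, $r=0$.* The pair $(\eta,h_1)$ gives $B(L,J)$.

*Case $n=1$, $r=1$.* From (6) we obtain an invisible combination $w$ of $\xi^2,\xi u,\xi u^2$, of weight $2L$. To obtain $E_1(L,J)$, it remains to prove $(*)$ for the last variable $\eta$. The polynomials

$$k_1=\xi-\frac{\xi(p_1)}{u(p_1)}\,u,\qquad k_2=u\,(u-u(p_1))$$

have weight $L$, vanish at all Jacobian nodes and satisfy $k_i(\mathbf 1)\approx0$. Hence the gauges $g_i=\eta(\eta+k_i)/(1+k_i(\mathbf 1))$ are invisible, of weight $2(L+J)$.

Let $\eta(X)$ be unbounded. If $g_i\not\sim\eta^2$ at $X$ for some $i$, use $[g_i,\eta^2]_X$. Otherwise $k_1/\eta\approx k_2/\eta\approx0$ at $X$. It follows that $u^2/\eta\approx0$ and then $\xi/\eta\approx0$ there. Thus $w/\eta^2\approx0$ at $X$, and we use $[w,\eta^2]_X$.

From now on $n\ge2$. For $(L',J')=E_n(L,J)$ we have $2J'-L'\ge L+J$, so $(\dagger)$ applies to the gauges $\xi,u,\eta$.

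*Case $r\ge2$.* The weight (7) is at most $(2n-1)L$, and we obtain $E_n(L,J)$.

*Case $r=0$.* A pair for the nodes up to $p_2$ is given by

$$(f,h)=\begin{cases}(\eta\lambda_2,\ h_1\lambda_2)&\text{if }u(p_2)\not\approx1,\\ (\eta\lambda_2,\ [\eta,h_1]_{p_2})&\text{if }u(p_2)\approx1\text{ and }\eta\not\sim h_1\text{ at }p_2,\\ ([\xi h_1,\eta]_{p_2},\ h_1\lambda_2)&\text{if }u(p_2)\approx1\text{ and }\eta\sim h_1\text{ at }p_2.\end{cases}$$

The last bracket exists because $\xi(p_2)\not\approx1$. In each case $h$ has weight $2L$ and $fh$ has weight $4L$. The pair $(f\Lambda_{1,2},h\Lambda_{1,2})$ gives $D_n(L,J)$.

*Case $r=1$.* Let $p_i$ be the near node. By (7) there is an invisible gauge of weight $2nL$. To obtain $D_n(L,J)$, it suffices to find a gauge of weight $nL$ vanishing at all Jacobian nodes.

If $i=1$, then $z_{s+3}$ has weight $2L$ by the case $n=r=1$, and $z_{s+3}\Lambda_2$ is such a gauge. If $i>1$ and $\eta(p_i)\not\approx1$, we use $[\eta,h_1]_{p_i}\Lambda_1$, which exists because $h_1(p_i)\approx1$.

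If $i>1$ and $\eta(p_i)\approx1$, we flatten, in the gauges $\xi,u,\eta$, the family

$$\Lambda_1^2\,\{\eta^2,\ \eta h_1,\ \eta h_1u,\ \xi h_1^2\}. \tag{8}$$

The four polynomials in braces have value $1$ at $(1,1,1)$. Subtracting the differential of the second from those of the others gives $d\eta-dh_1$, $du$ and $d\xi+dh_1-d\eta$. These are independent, since $h_1$ depends only on $\xi$ and $u$. The family has weight $(2n-1)L$, so we obtain $E_n(L,J)$. □

**Lemma 3.3** *A block with $n\ge1$ takes a deficient state $(L,J)$ to one of the following:*

(i) *the regular state $(2nL+J,\ nL)$;*

(ii) *the regular state $((2n+2)J,\ (n+1)J)$;*

(iii) *the deficient state $(L',J')$, where*

$$L'=\max\{2nL,(2n+1)J\},\qquad J'=\begin{cases}L+J,&n=1,\\ \max\{(2n-2)L+J,\ 2nJ\},&n\ge2.\end{cases}$$

*Proof* By induction on $n$, the last variable has weight $J'$. Moreover, $2J'-L'\ge L$ for $n=1$, and $2J'-L'\ge2J$ for $n\ge2$. Thus $(\dagger)$ applies to every flattening below.

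If $r\ge2$, the weight (7) is at most $2nL$, which gives (iii). Assume that $r\le1$, and call the near node $p_i$ when there is one.

*Case 1: $\xi\not\sim u$ at some remote node $p_j$.* Here $h_j$ has weight $L$. If $r=0$, the pair $(\eta\Lambda_1,h_j\Lambda_j)$ gives (i). If $r=1$, flattening $\xi h_j^2\Lambda_j^2\{1,\xi,u\}$ gives weight $2nL$, and hence (iii).

In the other two cases $\xi\sim u$ at every remote node. Each $\lambda_j$ is then affine in $u$ and has weight $J$, and $h_j=u\lambda_j$.

*Case 2: $c=u(x)$ is bounded.* The gauge $\zeta=u^2+c(\xi-u)$ has weight $2J$ and vanishes at all nodes up to $x$.

Let $r=0$. At $p_1$ we have $\zeta/\xi=(u/\xi)(u-c)+c\not\approx1$. The pair $([\zeta,\xi]_{p_1}\Lambda_1,\ u\Lambda)$ gives (ii).

Let $r=1$. The gradients of $\xi^2,\xi u,\zeta u$ at $(1,1)$ are $(2,0),(1,1),(c,3-c)$. Their standard parts are affinely independent. Flattening $\Lambda^2\{\xi^2,\xi u,\zeta u\}$ gives weight $\max\{2L,3J\}+(2n-2)J\le L'$, and hence (iii).

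*Case 3: $u(x)$ is unbounded.* By $(*)$ and (5), $\eta$ now has weight $2J$.

If $r=0$ or $i=1$, the pair $(\eta\Lambda_1,\eta\Lambda_1)$ gives (ii).

If $i>1$ and $\eta(p_i)\not\approx1$, use the pair

$$\big(\eta\,[\eta,1]_{p_i}\Lambda_1,\ \ [\eta,h_1]_{p_i}\Lambda_1\big).$$

Its weights are $(n+2)J$ and $nJ$, which again gives (ii).

If $i>1$ and $\eta(p_i)\approx1$, flatten the first three members of (8) in the two gauges $u,\eta$. Their weight is $5J+2(n-2)J=(2n+1)J$, which gives (iii). □

*Proof of Proposition 3.1* Let $\mathcal R(a,b)$ consist of the nonnegative vectors that are componentwise at most a convex combination of accuracies reachable from $(1,0)$ by (2) within the budget $(a,b)$. Their first coordinates are at most $M(a,b)$. Since the maps (2) are linear and monotone, a rule with $n$ Jacobians maps $\mathcal R(a,b)$ into $\mathcal R(a+1,b+n)$.

Divide the nodes after $y_0$ into an initial run of Jacobian nodes, possibly empty, followed by maximal blocks. We claim that after each block, with $(a,b)$ the budget used so far, one of the following holds:

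- a regular state belonging to $\mathcal R(a,b)$;
- a deficient state $E_k\sigma$, where $\sigma=(\sigma_1,\sigma_2)\in\mathcal R(a-1,b-k)$ and $2\sigma_2\le\sigma_1$.

The claim implies the proposition. Indeed, the first coordinate of $E_k\sigma$ is at most that of $B\sigma$ for $k=1$, and at most that of $D_k\sigma$ for $k\ge2$.

*The start.* Without initial Jacobian nodes, the gauges $z_0$ and $u=1$ give the regular state $(1,0)$.

Otherwise, multiply $z_0$ by $[z_0,1]_p^2$ for each initial node $p$ with $z_0(p)\not\approx1$. Flatten the multiples of this polynomial by powers of $z_0$ at the remaining initial nodes. The result is invisible and has weight $0$. The weights in (5) therefore stay equal to $1$, which also settles configurations with no block.

By $(\dagger)$, the deficient state $(1,1)$ holds. The first block then gives the regular state $B(1,0)$ if $n=0$. If $n\ge1$, it gives a regular state at most $D_{n+1}(1,0)$, or the deficient state $E_{n+1}(1,0)$. At least $n+1$ Jacobians have been used, so the claim holds.

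*The induction step.* From a regular state, use Lemma 3.2 or the rule $A$. It remains to treat a deficient state $(L,J)=E_k\sigma$. The inequalities to be checked are homogeneous, so we take $\sigma=(1,\theta)$ with $0\le\theta\le\frac12$. Then

$$(L,J)=(2,1+\theta),\quad(3,2+\theta),\quad(2k-1,2k-2)$$

for $k=1$, $k=2$ and $k\ge3$, respectively. In these three cases put $\sigma^-=A\sigma$, $B\sigma$ and $D_{k-1}\sigma$. The vector $\sigma^-$ lies in $\mathcal R(a,b-1)$ and has first coordinate $J$. Each majorant below is obtained from $\sigma$ with two values of $F$ and $k+n$ Jacobians, as the claim requires.

For $n=0$, the new state is $(L+J,J)$. It equals $AC\sigma$ if $k=1$. It is at most $\frac12(AD_2\sigma+D_2A\sigma)=(5+2\theta,2+\theta)$ if $k=2$, and at most $BD_{k-1}\sigma=(5k-5,2k-2)$ if $k\ge3$.

Let $n\ge1$. Outcome (ii) of Lemma 3.3 is $D_{n+1}\sigma^-$. Outcome (i) is bounded as follows.

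| $k$ | $n$ | Outcome (i) | Majorant |
|---|---|---|---|
| $1$ | $1$ | $(5+\theta,2)$ | $AD_2\sigma=(6,2)$ |
| $1$ | $2$ | $(9+\theta,4)$ | $BD_2\sigma=(10,4)$ |
| $1$ | $\ge3$ | $(4n+1+\theta,2n)$ | $D_{n-1}D_2\sigma=(8n-8,4n-4)$ |
| $2$ | $1$ | $(8+\theta,3)$ | $BD_2\sigma=(10,4)$ |
| $2$ | $\ge2$ | $(6n+2+\theta,3n)$ | $D_nD_2\sigma=(8n,4n)$ |
| $\ge3$ | $1$ | $(6k-4,2k-1)$ | $D_2D_{k-1}\sigma=(8k-8,4k-4)$ |
| $\ge3$ | $\ge2$ | $(4kn+2k-2n-2,\ 2kn-n)$ | $\frac12(D_nD_k\sigma+D_{n+1}D_{k-1}\sigma)$ |

Outcome (iii) falls under one of five cases.

1. If $k=n=1$, it equals $(\max\{4,3+3\theta\},3+\theta)$, which is at most $E_1B\sigma=(4+2\theta,3+\theta)$.
2. If $k=1$ and $n\ge2$, it is at most $(4n,4n-2)\le E_{n-1}D_2\sigma$.
3. If $k\ge2$ and $n=1$, it equals $(3J,L+J)$. This is at most $E_2\sigma^-$, since $L-J\le1$ and the second coordinate of $\sigma^-$ is at least $1$.
4. If $k,n\ge2$ and $(2n+1)J\ge2nL$, it equals $((2n+1)J,2nJ)=E_{n+1}\sigma^-$.
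5. If $k,n\ge2$ and $(2n+1)J<2nL$, then $2k-2\le J<2n$, so $n\ge k$. Hence $L'=2n(2k-1)\le2k(2n-1)$. Also $J'\le10$ if $k=n=2$, and $J'\le4k(n-1)$ otherwise. Thus $(L',J')\le E_nD_k\sigma$.

In each case we enlarge the deficient state to its majorant. This proves the claim. □

### 3.3 Proof of the Upper Bound

Fix a method of type $(a,b)$ in dimension $m\ge a+b$, and put $M=M(a,b)$.

**Lemma 3.4** *Let $F_0$ be a real polynomial map with a simple root $\alpha_0$. Let $S$ be a finite set not containing $\alpha_0$, and let $\nu>0$. There are polynomial maps $F$ of bounded degree, arbitrarily close to $F_0$, with simple roots $\alpha$ arbitrarily close to $\alpha_0$, such that:*

- *$F$ and $F'$ agree with $F_0$ and $F_0'$ on $S$;*
- *$\alpha$ is neither in $S$ nor a node of the run on $F$ started at $\alpha_0$;*
- *this run satisfies $\|\Phi(\alpha_0)-\alpha\|>\|\alpha_0-\alpha\|^{M+\nu}$.*

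*Proof* A polynomial map over $\mathbb K$ is represented by a sequence of real polynomial maps of bounded degree. We run the method on each term, starting at $\alpha_0$. There are finitely many patterns of evaluations, so the ultrafilter selects one of them.

Fix $\varepsilon>0$ in $\mathbb K$ with $\varepsilon\approx0$. We write $o(1)$ for quantities $\approx0$, and $\|P\|$ for the largest modulus of a coefficient of $P$. Let $Z_0$ be the square of a real polynomial that vanishes on $S$ and equals $1$ at $\alpha_0$.

We construct maps $F_s$ whose coefficients are $\approx$ those of $F_0$, roots $\alpha_s\approx\alpha_0$, nodes $x_s$ and polynomials $Z_s$ divisible by $Z_0$. For $i\le s$ they will satisfy

$$Z_i(\alpha_s)\approx1,\qquad \|Z_i\|\le\varepsilon^{-W_i-o(1)},\qquad Z_i(x_1)=\dots=Z_i(x_i)=0. \tag{9}$$

Here the $W_i$ belong to the configuration

$$y_s=(Z_0(x_s),\dots,Z_{s-1}(x_s),0,\dots,0),$$

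in which $y_s$ has the same kind as the $s$th evaluation.

Suppose that stage $s-1$ is complete, and let $x_s$ be the $s$th node of the run on $F_{s-1}$. Choose an invisible gauge $g$ at time $s-1$ of weight at most $W_s$, and put $G=g(Z_0,\dots,Z_{s-1})$. Then $G(\alpha_{s-1})\approx1$. By the chain rule, $G$ vanishes at the previous value nodes and $G'$ vanishes at the previous Jacobian nodes. Both vanish on $S$, since $g(0)=0$.

Because the weights are nondecreasing, the number

$$\varrho_s=\Big(\log(1/\varepsilon)\,\max\{\varepsilon^{-W_s},\|G\|,\|Z_0\|,\dots,\|Z_{s-1}\|\}\Big)^{-1}$$

equals $\varepsilon^{W_s+o(1)}$.

Since $s\le m$, some affine function $\ell$ with unit gradient $e$ vanishes at $x_1,\dots,x_s$. Choose its sign so that $\ell(\alpha_{s-1})\ge0$, and set

$$F_s=F_{s-1}-\varrho_s\,G\cdot F_0'(\alpha_0)e .$$

The first $s-1$ answers are unchanged, and hence so is the node $x_s$. The coefficients of $F_s$ are $\approx$ those of $F_0$. By the inverse function theorem, $F_s$ has a root

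$$\alpha_s=\alpha_{s-1}+\varrho_s(e+o(1)).$$

In particular, $\ell(\alpha_s)\ge\varrho_s/2$. The polynomial

$$Z_s=Z_0\,\frac{\ell}{\ell(\alpha_s)}=Z_0\Big(1+\frac{\langle e,x-\alpha_s\rangle}{\ell(\alpha_s)}\Big)$$

satisfies (9). The earlier $Z_i$ still do, because $\varrho_s\|Z_i\|\approx0$.

When the method stops after $N$ evaluations, make one more perturbation of the same form, with $\ell$ vanishing at the output. Let $F=F_{N+1}$ and $\alpha=\alpha_{N+1}$. By Proposition 3.1,

$$\|\Phi(\alpha_0)-\alpha\|\ge\varrho_{N+1}/2>\varepsilon^{M+\nu},\qquad \|\alpha-\alpha_0\|\le2\sum_s\varrho_s<\varepsilon .$$

Since $Z_N(\alpha)\approx1$, the root is neither a node nor a point of $S$. These finitely many relations hold for the representing real maps on a set of indices in the ultrafilter. This proves the lemma. □

*Proof of Theorem 3.1* Start with $F^{(0)}(x)=x$ and $\alpha^{(0)}=0$. At stage $k$, apply Lemma 3.4 to $F^{(k-1)}$ and $x^{(k)}=\alpha^{(k-1)}$, with $\nu=1/k$ and with $S$ the set of nodes of all earlier runs. Call the result $F^{(k)},\alpha^{(k)}$. The strict inequality of the lemma persists when $\alpha^{(k)}$ is replaced by any point within some distance $r_k>0$.

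Choose each perturbation so small that it and its derivative are less than $2^{-k-3}$ on the complex ball of radius $k$. Require also that the root move by less than $2^{-k-1}\min\{1,r_1,\dots,r_{k-1}\}$.

The maps converge to a real entire map $F$, and their roots converge to a root $\alpha$ in the unit ball. This root is simple, since $\|F'(\alpha)-I\|<1$. Later stages preserve the answers of every earlier run, so the run on $F$ from $x^{(k)}$ is the run on $F^{(k)}$. Finally, $\|\alpha-\alpha^{(k)}\|<r_k$. Hence (3) holds, and it excludes every order above $M$. □

### 3.4 Examples

*Example 3.1* (Two values and three Jacobians) The step $D_2$ followed by $B$ is

$$\begin{aligned}U&=F'(x)^{-1}F(x),\qquad y=x-\tfrac23U,\qquad T=\tfrac12\big(3F'(y)-F'(x)\big),\\ z&=x-\tfrac14T^{-1}\big(3F'(y)+F'(x)\big)U,\\ \Phi(x)&=z-F'\big(z-\tfrac12T^{-1}F(z)\big)^{-1}F(z).\end{aligned}$$

Its order is $10$. For $m\ge5$, no method of type $(a,b)$ with $a+b=5$ has higher order.

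*Example 3.2* (One or two Jacobians) With one Jacobian, $M(a,1)=a+1$. Thus the Traub–Shamanskii method has maximal order for its type when $m\ge a+1$. With two Jacobians and $a\ge1$,

$$M(a,2)=\max\Big\{2a+2,\ \Big\lfloor\frac{(a+3)^2}4\Big\rfloor-2\Big\}.$$

The first term comes from $A^{a-1}D_2$. The second comes from $A^jCA^iB$, whose order is $(i+3)(j+2)-2$ with $i+j=a-2$. Replacing $C$ by $B$ gives no gain if $j\ge1$, and gives $2a+1$ if $j=0$.

## 4 On the Efficiency Index

By Theorem 3.1, the best index (1) among methods of type $(a,b)$ is

$$M(a,b)^{1/(am+bm^2)},\qquad m\ge a+b.$$

If a Jacobian is instead charged like a value of $F$, Corollary 3.1 bounds the index per evaluation by $4^{1/3}\approx1.587$ in the same range of dimensions. Jarratt's method attains this value. The corresponding supremum for one equation is $2$.

When Jacobians are expensive, the usual strategy is to freeze each of them for $k$ values of $F$. This multiplies the order by $k+1$ per Jacobian. The cycle $A^{k-1}C$ uses the same numbers of evaluations and factorizations, and its matrix is

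$$\begin{pmatrix}k+1&k-1\\1&1\end{pmatrix}.$$

The dominant eigenvalue is $\frac12\big(k+2+\sqrt{(k+2)^2-8}\big)$, which exceeds $k+1$ for every $k\ge2$. Sufficiently many repetitions of this cycle therefore have a higher index than the frozen method.

*Example 4.1* (Systems of eight equations) For the discretized Hammerstein equation with $m=8$, the modified Super-Halley method of [1] has order $7$ with $432$ scalar evaluations, so that $EI\approx1.0045$. For the quadratic Chandrasekhar system it has order $12$ and $EI\approx1.0058$. The successive steps $B,A,A,C,A,A$ give

$$(1,0)\to(2,1)\to(3,1)\to(4,1)\to(8,5)\to(13,5)\to(18,5).$$

They use six values of $F$ and two Jacobians, that is, $176$ scalar evaluations, and $EI=18^{1/176}\approx1.0166$. Since $a+b=8=m$, no method of this type has a higher index on general systems of eight equations.

The theorem also restricts methods with memory, as long as their error estimates hold in every dimension. Any fixed number of iterations started from a single point, including the start-up evaluations, forms a method of some type $(a,b)$. Its error exponent is therefore at most $M(a,b)$. This says nothing about the asymptotic order in one fixed dimension, where the number of stored nodes may exceed $m$.

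## 5 Conclusions

For $m\ge a+b$, the maximal order obtainable from $a$ values of $F$ and $b$ Jacobians is $M(a,b)$, and the four kinds of steps in (2) suffice to attain it. In this range the scalar bound $2^{N-1}$ is reached only for $N\le3$, and the true growth is that of $4^{N/3}$. Some restriction on the dimension is necessary, as the case $m=1$ shows. The exact orders for $2\le m<a+b$, and for budgets that include higher derivatives, are not determined here.
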